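# A SHORT PROOF OF WEAK CONVERGENCE OF THE CYCLIC ITERATION FOR STRICTLY ASYMPTOTICALLY PSEUDOCONTRACTIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Saluja's weak convergence theorem for finitely many strictly asymptotically pseudocontractive self-mappings of a closed convex set in a Hilbert space. As in that theorem, the mappings have a common fixed point and summable asymptotic constants, and the control sequence lies in $(k+\epsilon,1-\epsilon)$. Demiclosedness is neither assumed nor quoted. The proof rests on one inequality and a two-line cancellation that treats all powers of all the mappings at once.

**Keywords:** strictly asymptotically pseudocontractive mapping, cyclic iteration, common fixed point, weak convergence, Hilbert space.

**Mathematics Subject Classification:** 47H09, 47H10.

## 1. INTRODUCTION AND PRELIMINARIES

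Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For $T\colon C\to C$, we write $F(T)$ for the fixed point set and put $T^0=I$. Given $k\in[0,1)$, two classes of mappings concern us.

(1) $T$ is *$k$-strictly pseudocontractive* [3] if, for all $x,y\in C$,

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(x-Tx)-(y-Ty)\|^2. \tag{1.1}$$

(2) $T$ is *$k$-strictly asymptotically pseudocontractive* if there are numbers $r_m\ge0$ tending to zero such that, for all $x,y\in C$ and $m\ge1$,

$$\|T^mx-T^my\|^2\le(1+r_m)^2\|x-y\|^2+k\|(x-T^mx)-(y-T^my)\|^2. \tag{1.2}$$

For the first class, weak convergence theorems were obtained by Marino and Xu [5] for Mann's iteration and by Acedo and Xu [1] for its cyclic version. Sipoş [13] shortened the proof in [5] by passing to the nonexpansive mapping $kI+(1-k)T$. This reduction does not carry over directly to the second class, because the mappings $kI+(1-k)T^m$ need not be the powers of a single mapping.

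For the second class, Kim and Xu [4] treated one mapping. Cyclic iterations for finite families were studied by Qin, Cho, Kang and Shang [9] and Saluja [11] in Hilbert spaces, and by Osilike and Shehu [8] and Zhang and Xie [14] in Banach spaces.

Let $T_0,\dots,T_{N-1}$ be self-mappings of $C$. Write each integer $n\ge0$ as $n=s(n)N+[n]$, where $s(n)=\lfloor n/N\rfloor$. The iteration of [11, (1.12)] is

$$x_0\in C,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{[n]}^{s(n)}x_n,\quad n\ge0. \tag{1.3}$$

**Remark 1.1.** The scheme (1.3) is explicit, although it is called implicit in [11]. Its first $N$ steps leave $x_0$ unchanged. Deleting them gives the scheme with exponent $s(n)+1$, so the results below hold under either convention.

**Theorem 1.2** ([11, Theorem 2.1])**.** *For $0\le i<N$, suppose that $T_i\colon C\to C$ satisfies (1.2) with constants $k_i\in[0,1)$ and $r_{m,i}\ge0$. Put $k=\max_ik_i$ and $r_m=\max_ir_{m,i}$, and suppose that*

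(a) *$F=\bigcap_iF(T_i)$ is nonempty;*

(b) *$\sum_mr_m<\infty$;*

(c) *there is $\epsilon>0$ with $k+\epsilon<\alpha_n<1-\epsilon$ for every $n$;*

(d) *each $I-T_i$ is demiclosed at zero, that is, $T_iz=z$ whenever $z$ is the weak limit of points $y_n\in C$ with $\|y_n-T_iy_n\|\to0$.*

*Then the sequence (1.3) converges weakly to a point of $F$.*

Our aim is a simpler proof of this theorem, using only (a)–(c). That (d) is redundant is known from the demiclosedness principle of [4]; the contribution here is the argument. The usual proof descends from the growing powers $T_i^{s(n)}$ to the first power in order to apply demiclosedness, whose own proof then climbs back to arbitrary powers. We reach arbitrary powers directly, with less work than the descent alone.

We write $\rightharpoonup$ for weak convergence and $\to$ for norm convergence. We use two textbook facts: bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed. The only other preparation is to rewrite the definition.

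**Lemma 1.3.** *Let $T$ satisfy (1.2), and put $r_0=0$ and $d_m=(1+r_m)^2-1$. For $x,y\in C$ and $m\ge0$, the vectors $u=x-y$ and $w=(x-T^mx)-(y-T^my)$ satisfy*

$$(1-k)\|w\|^2\le2\langle u,w\rangle+d_m\|u\|^2. \tag{1.4}$$

*Moreover, the powers of $T$ have a common Lipschitz constant.*

*Proof.* Inequality (1.2), which is trivial for $m=0$, reads

$$\|u-w\|^2\le(1+r_m)^2\|u\|^2+k\|w\|^2.$$

Expanding the left side gives (1.4). Taking square roots instead gives

$$\|u-w\|\le(1+r_m)\|u\|+\sqrt k\,\bigl(\|u\|+\|u-w\|\bigr).$$

Hence $(1+\sup_mr_m+\sqrt k)/(1-\sqrt k)$ is a Lipschitz constant for every power. □

## 2. MAIN RESULTS

**Theorem 2.1.** *In the setting of Theorem 1.2, assume only* (a), (b) *and* (c)*. Then the sequence (1.3) converges weakly to a point of $F$.*

*Proof.* Each $T_i$ satisfies (1.2) with the common constants $k$ and $r_m$, and $\sum_md_m<\infty$ by (b). Put

$$e_n=x_n-T_{[n]}^{s(n)}x_n,\qquad\text{so that}\qquad x_{n+1}=x_n-(1-\alpha_n)e_n.$$

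*Step 1: a monotone quantity.* Let $p\in F$. By (1.4) with $x=x_n$ and $y=p$, for which $w=e_n$,

$$\begin{aligned}
\|x_{n+1}-p\|^2&=\|x_n-p\|^2-2(1-\alpha_n)\langle x_n-p,e_n\rangle+(1-\alpha_n)^2\|e_n\|^2\\
&\le(1+d_{s(n)})\|x_n-p\|^2-(1-\alpha_n)(\alpha_n-k)\|e_n\|^2.
\end{aligned}$$

Since $\sum_nd_{s(n)}=N\sum_md_m<\infty$, the products $P_n=\prod_{j\ge n}(1+d_{s(j)})$ are finite and decrease to $1$. Multiplying by $P_{n+1}$ and using (c), we get

$$P_{n+1}\|x_{n+1}-p\|^2+\epsilon^2\|e_n\|^2\le P_n\|x_n-p\|^2.$$

Thus $P_n\|x_n-p\|^2$ is nonincreasing, hence convergent, and

$$e_n\to0,\qquad \lim_{n\to\infty}\|x_n-p\|\ \text{ exists for every }p\in F. \tag{2.1}$$

In particular, $\{x_n\}$ is bounded and $x_{n+1}-x_n\to0$.

*Step 2: cancellation.* Fix $i$ and put $T=T_i$. For sequences in $C$, write $a_n\sim b_n$ if $a_n-b_n\to0$. By the common Lipschitz bound, this equivalence relation is preserved when the same power of $T$ is applied to both sides, even if the exponent depends on $n$.

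Fix $m\ge0$, and let $n'=(s(n)+m)N+i$ be the step at which the iteration uses $T^{s(n)+m}$. Since $|n'-n|<(m+1)N$ and $x_{n+1}-x_n\to0$, we have $x_{n'}\sim x_n$. Therefore

$$T^{s(n)+m}x_n\sim T^{s(n)+m}x_{n'}=x_{n'}-e_{n'}\sim x_n. \tag{2.2}$$

The case $m=0$ says that $x_n\sim T^{s(n)}x_n$. Applying $T^m$ to this relation and using (2.2) again, we obtain

$$T^mx_n\sim T^{s(n)+m}x_n\sim x_n\qquad\text{for every fixed }m\ge0. \tag{2.3}$$

*Step 3: the limit.* Let $x_{n_j}\rightharpoonup z$, so that $z\in C$. In (1.4) take $x=z$ and $y=x_{n_j}$, keep $m$ fixed, and let $j\to\infty$. Then $u\rightharpoonup0$, while $w\to z-T^mz$ in norm by (2.3). Hence $\langle u,w\rangle\to0$, and

$$(1-k)\|z-T^mz\|^2\le d_m\sup_n\|z-x_n\|^2.$$

As $d_m\to0$, this gives $T^mz\to z$, and by continuity $Tz=\lim_mT^{m+1}z=z$. Since $i$ was arbitrary, $z\in F$.

If $z$ and $z'$ are weak limits of two subsequences, then both lie in $F$. By (2.1),

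$$2\langle x_n,z-z'\rangle=\|x_n-z'\|^2-\|x_n-z\|^2+\|z\|^2-\|z'\|^2$$

converges. Evaluating the limit along the two subsequences gives $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, so $z=z'$. The bounded sequence $\{x_n\}$ thus has exactly one weak subsequential limit $z\in F$, and $x_n\rightharpoonup z$. □

The strong convergence theorems of [11] follow at once.

**Definition 2.2.** We call $S\colon C\to C$ *semi-compact* if every bounded sequence $\{y_n\}\subset C$ with $y_n-Sy_n\to0$ has a norm convergent subsequence.

**Theorem 2.3.** *Under the hypotheses of Theorem 2.1, suppose that $T_i^m$ is semi-compact for some $i$ and some $m\ge1$, as is the case when $C$ is compact. Then the sequence (1.3) converges in norm to a point of $F$.*

*Proof.* By (2.3), some subsequence of $\{x_n\}$ converges in norm, necessarily to the weak limit $z\in F$. The limit of $\|x_n-z\|$, which exists by (2.1), is therefore zero. □

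**Remark 2.4.** Theorem 2.1 contains [11, Theorem 2.1], and Theorem 2.3 contains [11, Theorems 2.2 and 2.4]. If one keeps hypothesis (d), the first paragraph of Step 3 can be omitted, since (2.3) with $m=1$ already gives $z\in F$.

**Remark 2.5.** The proof in [11], completed by the demiclosedness principle of [4], passes from $e_n\to0$ to $z\in F$ in four stages:

(i) it lowers the exponent to get $x_n-T_{[n]}x_n\to0$, in [11, (2.7)–(2.9)];

(ii) it changes the index to get $x_n-T_ix_n\to0$ for each $i$, in [11, (2.10)–(2.11)];

(iii) it raises the exponent again, by a telescoping sum, to get $x_n-T_i^mx_n\to0$;

(iv) it compares the values of the function $\limsup_j\|x_{n_j}-\cdot\|^2$ at $z$ and at $T_i^mz$.

Here the choice of $n'$ replaces (i)–(iii) by the two lines (2.2) and (2.3). Stage (iv) becomes a passage to the limit in the inequality already used in Step 1. The convex combination identity, the $\limsup$ identity and the lemma on perturbed recursive inequalities [11, Lemmas 1.4(ii), 1.4(iii) and 1.5] are not needed.

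**Remark 2.6.** Several ingredients are classical. Inequality (1.4) is the asymptotic form of Browder and Petryshyn's reformulation of (1.1) [3, Theorem 1], and the uniform Lipschitz property is recorded in [7]. Step 1 is the standard estimate, as in [5, 11], and the last paragraph of Step 3 is Opial's argument [6]. Step 2 develops Schu's comparison of consecutive exponents [12]. Proving $Tz=z$ through the convergence of $T^mz$ goes back at least to Bose [2], and a demiclosedness principle with a hypothesis on all the residuals $x_n-T^mx_n$ appears in [10]. The accounts of earlier work other than [11] and [13] rest on recollection or secondary sources. No proof above depends on them.
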